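# Isotropic Random Fourier Features with Noisy, Finely Sampled Inputs: A Sharp Logarithmic Barrier in Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized random Fourier features (RRFF) learn operators from noisy data by combining Student's $t$ weights with a frequency-weighted penalty. We determine how far tuning can improve this approach on fine meshes. Suppose that the inputs lie in the unit ball, are sampled at $n$ sensors, and carry Gaussian white noise of fixed level $\epsilon\in(0,1]$ in both training and testing. With $m$ samples and $N$ features, put $L=\log\min\{m,N\}$ and $\zeta=\operatorname{arcosh}(1+\epsilon^2)$. When $L$ and $n/L$ are large, we prove that RRFF is no more accurate than the best polynomial of degree $(1+o(1))L/\zeta$, with high probability and up to a vanishing remainder. This holds for every input distribution, every rotation-invariant weight distribution, and every diagonal quadratic penalty determined by the lengths of the weights. The constant is sharp. For inputs uniform on a sphere of fixed dimension, with $n$ growing faster than every power of $L$, the best worst-case error of these methods on the unit ball of $H^r$ is $(1+o(1))(\zeta/L)^r$. Student's $t$ weights with any fixed finite parameters attain it. On the same problem, projecting the inputs onto a fixed finite element space that resolves them gives an error algebraic in $\min\{m,N,n\}$.

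## 1. Introduction

Surrogate models for partial differential equations are often trained on pairs of input and output functions recorded at finitely many sensors. Kernel and random feature methods are attractive for this task because training reduces to a linear system [4, 5, 6]. When the data come from measurements, the inputs are noisy as well as the outputs. Refining the mesh ought to help, since independent errors at many sensors can be averaged out.

Yu and Schaeffer [1] introduced the regularized random Fourier feature method (RRFF) for this setting. Its weights follow a multivariate Student's $t$ distribution, whose Matérn kernel generates a Sobolev space, and the coefficient of a weight $\boldsymbol\omega$ is penalized in proportion to $|\boldsymbol\omega|^p$. Extending [2, 3], they prove that the feature matrix of $m$ sufficiently separated inputs is well conditioned with $N\asymp m\log m$ features. Most of their experiments place 5% noise on training and test inputs. For generalization they refer to [2], whose bounds are for noise-free data. This leaves open whether algebraic Sobolev rates survive input noise, and how much a better distribution or penalty could gain.

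Two earlier observations suggest a difficulty. El Karoui [7] showed that high-dimensional noise changes a radial kernel matrix essentially by adding a constant to the squared distances between distinct points. This turns a Matérn kernel into an analytic one. Smale and Zhou [8] showed that balls in the native space of an analytic kernel, such as the Gaussian, approximate Sobolev functions only logarithmically in the radius. These observations concern a fixed kernel. They do not exclude tuning the bandwidth, mixing many scales, or combining almost constant features with very large coefficients.

The closest lower bounds are the polynomial approximation barriers. Ghorbani, Mei, Misiakiewicz, and Montanari [9] identify the degree learned by kernels and random features when the signal dimension is a power of the ambient dimension. Donhauser, Wu, and Yang [10] treat rotation-invariant kernels when the effective dimension $\operatorname{tr}\boldsymbol\Sigma/\|\boldsymbol\Sigma\|$ of the input covariance grows like a power of $m$. Related results cover nearly orthogonal data [11], anisotropic and spiked Gaussian data [12, 13], and noisy data with one non-Gaussian direction [14]. In these models the effective dimension diverges and the barrier is a fixed degree. For a family of input functions with 5% noise, the effective dimension can stay bounded, and every fixed degree can be learnable.

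Logarithmic rates are also known for regression with errors in variables [15] and for Lipschitz operators on infinite-dimensional input sets [16]. Those obstructions apply to all estimators. The obstruction found here belongs to the method, and it occurs even when the clean inputs form a circle.

Write $L=\log\min\{m,N\}$ and $\zeta=\operatorname{arcosh}(1+\epsilon^2)$, where $\epsilon$ is the fixed level of Gaussian noise on training and test inputs. Our contributions are as follows.

- For every input distribution in the unit ball, we prove a polynomial barrier at degree $(1+o(1))L/\zeta$ as $L\to\infty$ and $n/L\to\infty$. It is uniform over rotation-invariant weight distributions, radial penalties, and regularization levels, including ridgeless fitting. When $N\le m$, it holds for arbitrary coefficients.
- For inputs uniform on a sphere of fixed dimension, with $n$ exceeding every power of $L$, we show that Student's $t$ weights reach this degree. This gives the optimal Sobolev error of the whole class of methods, with its leading constant.
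- For the same inputs, we show that a coarse finite element projection of the input, fine enough to resolve the clean signals, restores an algebraic rate.

Section 2 sets up the problem. Section 3 proves the lower bound, with one estimate deferred to Appendix A. Section 4 proves sharpness and analyzes the projection, and Section 5 concludes.

## 2. Problem Statement

We identify an input function $u$ with $\mathbf u=n^{-1/2}(u(t_1),\dots,u(t_n))$, so that the Euclidean norm $|\mathbf u|$ is a discrete $L^2$ norm. The dot product is bilinear throughout.

**Assumption 1.** The clean input $\mathbf u$ has a distribution $\pi$ on the unit ball of $\mathbb R^n$, and the target $f\in L^2(\pi)$ is real. The training data $\{(\mathbf x_j,y_j)\}_{j\in[m]}$ are independent copies of
$$
\mathbf x=\mathbf u+\mathbf z,\qquad y=f(\mathbf u)+e,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\epsilon^2n^{-1}\mathbf I_n).
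$$
Here $\epsilon\in(0,1]$, the variables $\mathbf u,\mathbf z,e$ are independent, $\mathbb Ee=0$, and $\mathbb Ee^2\le1$.

This is the Gaussian noise model of [1, Section 2] with a common variance. For inputs of unit norm, $\epsilon$ is the relative noise level.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product with respect to a fresh test pair $(\mathbf u,\mathbf z)$. Define
$$
\operatorname{Err}(g)=\|g(\mathbf x)-f(\mathbf u)\|,\qquad E_J(f)=\min_{\deg P\le J}\|P(\mathbf u)-f(\mathbf u)\|,
$$
where $P$ ranges over polynomials on $\mathbb R^n$.

**Problem.** Determine the smallest error that RRFF can reach when its weight distribution and penalty are chosen freely, subject to rotation invariance.

### 2.1 Random Feature Model

Given weights $\boldsymbol\omega_k\in\mathbb R^n$ and penalties $\gamma_k>0$, let $\mathbf A_{j,k}=e^{i\boldsymbol\omega_k\cdot\mathbf x_j}$ and set
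$$
\mathbf c=\operatorname*{argmin}_{\mathbf c\in\mathbb C^N}\ |\mathbf A\mathbf c-\mathbf y|^2+\alpha\sum_{k=1}^N\gamma_k|c_k|^2,\qquad \hat f(\mathbf x)=\operatorname{Re}\sum_{k=1}^Nc_ke^{i\boldsymbol\omega_k\cdot\mathbf x}.\tag{1}
$$
For $\alpha=0$ we take the limit $\alpha\downarrow0$. The coefficients are complex, as in the pseudoinverse solution. Taking the real part can only lower the error, so our lower bound also applies without it.

**Assumption 2.** We have $\boldsymbol\omega_k=\sqrt{ns_k}\,\boldsymbol\theta_k$, where the directions $\boldsymbol\theta_k$ are independent and uniform on $\mathbb S^{n-1}$. The positive numbers $\{s_k,\gamma_k\}_{k\in[N]}$ have an arbitrary joint distribution. This collection, the directions, and the data are mutually independent.

We call such methods *isotropic*. The method of [1] takes
$$
\boldsymbol\omega=\sqrt S\,\mathbf g,\qquad \mathbf g\sim\mathcal N(\mathbf 0,\mathbf I),\qquad S\sim\sigma^2\nu/\chi^2_\nu,\qquad\gamma=|\boldsymbol\omega|^p,\tag{2}
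$$
independently for each feature, with $S$ independent of $\mathbf g$. It is isotropic for all $\nu,\sigma,p$, including the Gaussian case $\nu=\infty$.

### 2.2 Finite Element Maps

For an operator $G$, the method RRFF-FEM of [1] solves (1) at each output node and interpolates the predictions by a finite element map $R_{\mathcal V}$. Both steps are linear in the outputs. Hence its component along a real output function $\varphi$ of unit $L^2$ norm is the scalar fit (1) to the labels $y_j=\int R_{\mathcal V}[\tilde{\mathbf v}_j]\,\varphi$, where $\tilde{\mathbf v}_j$ are the noisy nodal values. The root mean square operator error is at least the error of this fit for the target $f(\mathbf u)=\int G(u)\varphi$. Our lower bound allows any label vector, so it applies to every output mesh and element degree.

Finite elements can also act on the input. Let the rows of $\mathbf P\in\mathbb R^{D\times n}$ be an orthonormal basis of a coarse finite element space sampled at the sensors. The *projected* method applies (1) and (2) in $\mathbb R^D$ to the vectors $\mathbf P\mathbf x_j$, and predicts from $\mathbf P\mathbf x$.

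## 3. Lower Bound for Isotropic Features

### 3.1 Background

We use the following classical facts.

**(F1)** If $\boldsymbol\theta$ is uniform on $\mathbb S^{k-1}$, then $\mathbb E\theta_1^{2j}\le(2j-1)!!\,k^{-j}$. Thus $\mathbb E\cosh(t\theta_1)\le e^{t^2/(2k)}$ and $\mathbb P(|\theta_1|>t)\le2e^{-kt^2/2}$.

**(F2)** Let $F$ be analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh a$. Its Chebyshev truncation of degree $k$ has error at most $2Be^{-ak}/(e^a-1)$ on $[-1,1]$ [19, Theorem 8.2].

**(F3)** Let $Z,Z'$ be jointly Gaussian standard variables with correlation $\rho$. If the Hermite expansions of $g$ and $h$ contain only degrees at least $\ell$, Mehler's formula gives $|\mathbb E\,g(Z)h(Z')|\le|\rho|^\ell\|g\|_{L^2}\|h\|_{L^2}$.

**(F4)** For independent $Y_k$, real numbers $b_k$, and a class of sets $\mathcal C$ of VC dimension $v\ge1$,
$$
\mathbb E\sup_{\mathcal C}\Big|\sum_kb_k\big(\mathbf 1\{Y_k\in\mathcal C\}-\mathbb P(Y_k\in\mathcal C)\big)\Big|\le C\Big(v\sum_kb_k^2\Big)^{1/2}.
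$$
This follows from symmetrization and Dudley's integral, using the VC covering bound for the probability measure proportional to $\sum_kb_k^2\delta_{Y_k}$ [21, Section 8.3].

### 3.2 Main Result

**Theorem 3.1 (Logarithmic Degree Barrier).** For $\epsilon\in(0,1]$ and $\delta\in(0,1)$ there is $C_0=C_0(\epsilon,\delta)$ with the following property. Suppose Assumptions 1 and 2 hold, $L=\log\min\{m,N\}\ge C_0$, and $n\ge C_0L$. Put
$$
\zeta=\operatorname{arcosh}(1+\epsilon^2),\qquad J=\lceil(1+\delta)L/\zeta\rceil.
$$
Then, with probability at least $1-e^{-\delta L/5}$, simultaneously for all $\alpha\ge0$ and all $\mathbf y\in\mathbb R^m$,
$$
\operatorname{Err}(\hat f)\ge E_J(f)-e^{-\delta L/10}\Big(\|f\|+\frac{|\mathbf y|}{\sqrt m}\Big).\tag{3}
$$
If $N\le m$, then on the same event (3) holds for every coefficient vector $\mathbf c\in\mathbb C^N$, with the term $|\mathbf y|/\sqrt m$ omitted.

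Thus, to double the degree permitted by the barrier, one must square $\min\{m,N\}$. The labels may be exact, and $\alpha$ may be selected from the data. A union bound also permits selection among $e^{o(L)}$ weight distributions and penalties.

**Remark 1.** The theorem extends to kernel ridge regression with any kernel $\mathbb Ee^{i\boldsymbol\omega\cdot(\mathbf x-\mathbf x')}$ for which $\boldsymbol\omega\ne\mathbf 0$ is rotation invariant, with $L=\log m$. This includes Matérn and Gaussian kernels of every bandwidth. Indeed, take i.i.d. weights, $\gamma_k=1$, and $\alpha=N\alpha_0$. As $N\to\infty$, the law of large numbers shows that almost surely $\hat f$ converges in $L^2$ to the kernel estimator for all $\alpha_0>0$ and all $\mathbf y$. The event in the theorem occurs for infinitely many $N$ with probability at least $1-m^{-\delta/5}$, so (3) passes to the limit.

### 3.3 Proof of the Main Result

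It suffices to prove that the conclusion eventually holds along any sequence of problems with $L\to\infty$ and $n/L\to\infty$. We condition on $\{s_k,\gamma_k\}$, and all estimates are uniform in these numbers. In this subsection and Appendix A, the constants $C,c>0$ depend only on $\epsilon$.

We write $X\lesssim Y$ for $X\le e^{o(L)}Y$. A quantity is *negligible* if it is eventually below $e^{-aL}$ for every fixed $a$. Set
$$
\tau=(L/n)^{1/4},\qquad \ell=\Big\lceil L/\sqrt{\log(1/\tau)}\Big\rceil,\qquad\mu(s)=\min\{1,s/\ell\}.
$$
Then $\ell=o(L)$, so $C^\ell\lesssim1$ and eventually $\ell\le J$. Both $\tau^\ell$ and $e^{-c\tau^2n}$ are negligible.

The proof uses three lemmas. The first says that a feature has little correlation with the high-degree part of the target. The other two say that noise prevents cancellation among features, at the test input and at the training inputs respectively. Each carries a power of $\mu(s)$, and these powers compensate one another. This is what allows arbitrarily small weights.

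**Lemma 3.2.** Let $\psi\in L^2(\pi)$ be real, of unit norm, and orthogonal to all polynomials of degree at most $J$. Put $\Psi(\boldsymbol\omega)=\mathbb E_{\mathbf u,\mathbf z}[\psi(\mathbf u)e^{i\boldsymbol\omega\cdot\mathbf x}]$. If $\boldsymbol\omega$ is uniform on the sphere of radius $\sqrt{ns}$, then
$$
\mathbb E|\Psi(\boldsymbol\omega)|^2\le C^\ell\mu(s)^{\ell+1}e^{-\zeta J}.
$$

*Proof.* Integrating out the noise gives $\Psi(\boldsymbol\omega)=e^{-s\epsilon^2/2}\,\mathbb E_{\mathbf u}[\psi(\mathbf u)e^{i\boldsymbol\omega\cdot\mathbf u}]$. For independent $\mathbf u,\mathbf u'\sim\pi$, it follows that
$$
\mathbb E|\Psi(\boldsymbol\omega)|^2=\mathbb E\Big[\psi(\mathbf u)\psi(\mathbf u')F\Big(\frac{|\mathbf u-\mathbf u'|}2\Big)\Big],\qquad F(t)=e^{-s\epsilon^2}\,\mathbb E\cos(2t\omega_1).
$$
For $j\le J$, each monomial of $|\mathbf u-\mathbf u'|^{2j}$ has degree at most $J$ in at least one of the two variables. We may therefore subtract from $F$ any even polynomial of degree at most $2J$. Since $\mathbb E|\psi|\le1$, the expectation is bounded by the uniform distance on $[-1,1]$ from $F$ to these polynomials.

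Consider the ellipse in (F2) with $a=\zeta/2$. Its semi-minor axis is $\sinh(\zeta/2)=\epsilon/\sqrt2$. Inside it, (F1) gives
$$
|F(t)|\le e^{-s\epsilon^2}\,\mathbb E\cosh(\sqrt2\,\epsilon\,\omega_1)\le1.
$$
The Chebyshev truncations of an even function are even, so (F2) proves the lemma for $s\ge\ell$.

For $s<\ell$, first subtract the Taylor polynomial of degree $2\ell$. Inside the ellipse $|t|^2\le3/2$, so (F1) bounds the remainder by
$$
\sum_{j>\ell}\frac{(3s)^j}{j!}\le e^{3\ell}(s/\ell)^{\ell+1}.
$$
Applying (F2) to the remainder completes the proof. ∎

Let $\Pi$ be the orthogonal projection that keeps, for each fixed $\mathbf u$, the Hermite components in $\mathbf z$ of degree at least $\ell$.

**Lemma 3.3.** Let $g=\operatorname{Re}(ce^{i\boldsymbol\omega\cdot\mathbf x})$, where $c\in\mathbb C$ and $\boldsymbol\omega=\sqrt{ns}\,\boldsymbol\theta$ with $|\boldsymbol\theta|=1$. Then
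$$
C^{-\ell}\mu(s)^{\ell+1}|c|^2\le\|\Pi g\|^2\le C^\ell\mu(s)^\ell|c|^2.
$$
If $g'$ is another such function with direction $\boldsymbol\theta'$, then
$$
|\langle\Pi g,\Pi g'\rangle|\le|\boldsymbol\theta\cdot\boldsymbol\theta'|^\ell\,\|\Pi g\|\,\|\Pi g'\|.
$$

*Proof.* The degree-$j$ Hermite component of $e^{i\boldsymbol\omega\cdot\mathbf z}$ has squared norm $\mathbb P(Z=j)$, where $Z$ is Poisson with mean $\epsilon^2s$. With $\phi=\boldsymbol\omega\cdot\mathbf u+\arg c$,
$$
g=|c|\big(\cos\phi\,\cos(\boldsymbol\omega\cdot\mathbf z)-\sin\phi\,\sin(\boldsymbol\omega\cdot\mathbf z)\big).
$$
Hence $\|\Pi g\|^2$ is $|c|^2$ times a convex combination of $\mathbb P(Z\ge\ell,\ Z\text{ even})$ and $\mathbb P(Z\ge\ell,\ Z\text{ odd})$. Both are at most $\min\{1,s^\ell/\ell!\}$, which gives the upper bound.

If $\epsilon^2s\le100\ell$, the lower bound follows from $\mathbb P(Z=j)\ge e^{-100\ell}(\epsilon^2s/j)^j$ for $j=\ell,\ell+1$. Otherwise each parity has probability at least $0.49$, while $\mathbb P(Z<\ell)\le0.02$ by Chebyshev's inequality. Both probabilities then exceed $1/4$.

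For the last assertion, apply (F3) for fixed $\mathbf u$, and then Cauchy–Schwarz in $\mathbf u$. ∎

**Lemma 3.4.** Suppose $m=e^L$. There is a deterministic $\beta=e^{-o(L)}$ such that, outside an event of negligible probability, the training inputs have the following property. For every $s>0$ and every unit $\mathbf v\in\mathbb C^m$,
$$
\mathbb P_{\boldsymbol\omega}\Big(\Big|\sum_{j=1}^mv_je^{i\boldsymbol\omega\cdot\mathbf x_j}\Big|^2\ge\beta\mu(s)^\ell\Big)\ge\beta,
$$
where $\boldsymbol\omega$ is uniform on the sphere of radius $\sqrt{ns}$.

This lemma is proved in Appendix A.

*Proof of Theorem 3.1.* We may assume $E_J(f)>0$. Let $\psi$ be the normalized component of $f$ orthogonal to the polynomials of degree at most $J$, so that $\langle f,\psi\rangle=E_J(f)$. Write
$$
\Psi_k=\Psi(\boldsymbol\omega_k),\qquad\mu_k=\mu(s_k),\qquad w_k=\mu_k^\ell/\gamma_k,\qquad Y=|\mathbf y|/\sqrt m.
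$$
Relabel the features so that $w_1\ge\dots\ge w_N$. This ordering does not involve the directions. Set
$$
M=\lceil e^{(1+\delta/2)L}\rceil,\qquad T=[\min\{M,N\}],\qquad R=[N]\setminus T,\qquad W=\sum_{k\in R}w_k.
$$
We control the coefficients in $R$ through the penalty and those in $T$ through the test noise.

*Step 1: the penalty.* Suppose $R\ne\emptyset$, which forces $m=e^L$. Let $\mathbf a_k$ be the columns of $\mathbf A$, and put $\mathbf K=\sum_k\gamma_k^{-1}\mathbf a_k\mathbf a_k^*$. We bound $\mathbf K$ from below by the small-ball method of Koltchinskii and Mendelson [17].

Let $\bar w_k=\min\{w_k,w_M\}$ and $B=\sum_k\bar w_k=Mw_M+W$. Then $\sum_k\bar w_k^2\le B^2/M$. For a unit vector $\mathbf v$, define
$$
\mathcal C_{\mathbf v}=\Big\{\mathbf a\in\mathbb C^m:\ \max\{|\operatorname{Re}\mathbf v^*\mathbf a|,|\operatorname{Im}\mathbf v^*\mathbf a|\}\ge\sqrt{\beta/2}\Big\}.
$$
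Each set is a union of four half-spaces in $\mathbb R^{2m}$, so the class has VC dimension $O(m)$. We have
$$
\mathbf v^*\mathbf K\mathbf v\ge\frac\beta2\sum_k\bar w_k\mathbf 1\{\mu_k^{-\ell/2}\mathbf a_k\in\mathcal C_{\mathbf v}\}.
$$
Condition on training inputs as in Lemma 3.4. For every $\mathbf v$, the sum has mean at least $\beta B$. By (F4), its expected maximal deviation is at most $CB\sqrt{m/M}\le CBe^{-\delta L/4}$. Markov's inequality gives $\lambda_{\min}(\mathbf K)\ge\beta^2B/4$, except with probability $e^{-\delta L/4+o(L)}$.

The solution of (1) is $c_k=\gamma_k^{-1}\mathbf a_k^*(\mathbf K+\alpha\mathbf I)^{-1}\mathbf y$. Therefore, for all $\alpha\ge0$ and all $\mathbf y$,
$$
\sum_k\gamma_k|c_k|^2=\mathbf y^*\mathbf K(\mathbf K+\alpha\mathbf I)^{-2}\mathbf y\le\frac{|\mathbf y|^2}{\lambda_{\min}(\mathbf K)}\lesssim\frac{e^LY^2}W.\tag{4}
$$

*Step 2: the directions.* Lemma 3.2 gives $\mathbb E|\Psi_k|^2\lesssim\mu_k^{\ell+1}e^{-(1+\delta)L}$. For $k\ne l$, (F1) gives $\mathbb E|\boldsymbol\theta_k\cdot\boldsymbol\theta_l|^{2\ell}\le(2\ell/n)^\ell\le\tau^{4\ell}$, which is negligible. By Markov's inequality, except with probability $O(e^{-\delta L/4})$,
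$$
\sum_{k\in T}\frac{|\Psi_k|^2}{\mu_k^{\ell+1}}\lesssim e^{-\delta L/4},\qquad\sum_{k\in R}\frac{|\Psi_k|^2}{\gamma_k}\lesssim We^{-(1+3\delta/4)L},\tag{5}
$$
$$
\sum_{\substack{k,l\in T\\k\ne l}}|\boldsymbol\theta_k\cdot\boldsymbol\theta_l|^{2\ell}\le\frac14,\qquad\sum_{k\in T,\ l\in R}w_l|\boldsymbol\theta_k\cdot\boldsymbol\theta_l|^{2\ell}\le We^{-2L}.\tag{6}
$$
The total failure probability in Steps 1 and 2 is eventually below $e^{-\delta L/5}$. The rest of the proof is deterministic.

*Step 3: the coefficients in $T$.* Put
$$
g_k=\operatorname{Re}(c_ke^{i\boldsymbol\omega_k\cdot\mathbf x}),\qquad h=\sum_{k\in T}\Pi g_k,\qquad X^2=\sum_{k\in T}\|\Pi g_k\|^2.
$$
Lemma 3.3 and the first bound in (6) give $\|h\|^2\ge X^2/2$. On the other hand,
$$
\|h\|^2=\langle\hat f,h\rangle-\sum_{k\in T,\ l\in R}\langle\Pi g_l,\Pi g_k\rangle.
$$
By Lemma 3.3 and Cauchy–Schwarz, the last sum has absolute value at most
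$$
C^\ell X\Big(\sum_{l\in R}\gamma_l|c_l|^2\Big)^{1/2}\Big(\sum_{k\in T,\ l\in R}w_l|\boldsymbol\theta_k\cdot\boldsymbol\theta_l|^{2\ell}\Big)^{1/2}.
$$
By (4) and (6), this is eventually at most $XY$. Thus $\|h\|^2\le\|h\|(\|\hat f\|+\sqrt2\,Y)$, and so $X\le2(\|\hat f\|+Y)$. The lower bound in Lemma 3.3 now yields
$$
\sum_{k\in T}\mu_k^{\ell+1}|c_k|^2\lesssim(\|\hat f\|+Y)^2.\tag{7}
$$

*Step 4: the error.* Apply Cauchy–Schwarz separately on $T$ and $R$. By (4), (5), and (7),
$$
|\langle\hat f,\psi\rangle|\le\sum_k|c_k||\Psi_k|\lesssim e^{-\delta L/8}(\|\hat f\|+Y).
$$
If $\|\hat f\|>2\|f\|$, then $\operatorname{Err}(\hat f)>\|f\|\ge E_J(f)$. Otherwise (3) follows from
$$
\operatorname{Err}(\hat f)\ge\langle f-\hat f,\psi\rangle\ge E_J(f)-|\langle\hat f,\psi\rangle|.
$$
If $R=\emptyset$, neither (1) nor Step 1 was used, and the argument holds for arbitrary coefficients with $Y=0$. This includes the case $N\le m$. ∎

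## 4. Sobolev Targets on a Sphere of Inputs

Fix $d\ge2$, and let $\pi$ be uniform on the unit sphere of a $d$-dimensional subspace $U\subset\mathbb R^n$. For example, the waves $\sqrt2\cos(2\pi t-\vartheta)$ with a uniform random phase, sampled on a uniform periodic grid, give $d=2$.

Write $f=\sum_jf_j$ for the expansion in spherical harmonics, and $f_{\le J}=\sum_{j\le J}f_j$. Then $E_J(f)=\|f-f_{\le J}\|$. For $r>0$, the unit ball of $H^r$ is
$$
\mathcal B^r=\Big\{f:\ \sum_j\big(1+j(j+d-2)\big)^r\|f_j\|^2\le1\Big\}.
$$
A spherical polynomial of degree at most $J\ge1$ and unit $L^2$ norm has derivatives of order $k\ge0$ bounded by $C_{d,k}J^{k+d}$. This follows from the addition formula and Bernstein's inequality [22].

For the upper bounds we use (2) with fixed $\nu,\sigma\in(0,\infty)$ and $p\ge0$, and we take
$$
\alpha=\lambda\sum_{k=1}^N|\boldsymbol\omega_k|^{-p},\qquad\lambda\ge1.\tag{8}
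$$
Constants in this section may depend on all fixed parameters, but not on $m,N,n$, or $f$. The following lemma is a form of Zhang's leave-one-out bound [18]. It applies in any dimension greater than $p$, and in particular to projected inputs.

**Lemma 4.1.** Let $\|f\|\le1$, and let $b$ be a square-integrable function of the pair $(S,\mathbf g)$ in (2). Put
$$
g_b(\mathbf x)=\mathbb E[b\,e^{i\boldsymbol\omega\cdot\mathbf x}],\qquad V=\mathbb E|b|^2+\mathbb E|\boldsymbol\omega|^{-p}\;\mathbb E\big[|\boldsymbol\omega|^p|b|^2\big].
$$
With the choice (8),
$$
\mathbb E\operatorname{Err}(\hat f)^2\le\operatorname{Err}(g_b)^2+2\lambda Ve^{-L}+6/\lambda.
$$

*Proof.* Condition on the weights, write $F_{\mathbf c}=\sum_kc_ke^{i\boldsymbol\omega_k\cdot\mathbf x}$, and consider the fit to $m+1$ samples. By the Sherman–Morrison formula, deleting a sample multiplies the residual at that sample by a factor between $1$ and $1+\alpha^{-1}\sum_k\gamma_k^{-1}=1+1/\lambda$. By exchangeability, the fit $F$ to $m$ samples satisfies
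$$
\mathbb E|F(\mathbf x)-y|^2\le(1+1/\lambda)^2\min_{\mathbf c}\Big\{\mathbb E|F_{\mathbf c}(\mathbf x)-y|^2+\frac\alpha m\sum_k\gamma_k|c_k|^2\Big\}.
$$
The minimum is at most $\mathbb Ey^2\le2$, so removing the prefactor costs at most $6/\lambda$.

Subtract $\mathbb Ee^2$ from both sides and take $c_k=b_k/N$, where $b_k$ is the value of $b$ for the $k$th feature. Averaging over the weights bounds $\operatorname{Err}(F_{\mathbf c})^2$ by $\operatorname{Err}(g_b)^2+V/N$ and the penalty term by $\lambda V/m$. ∎

### 4.1 Student's $t$ Features Attain the Barrier

**Theorem 4.2 (Matching Upper Bound).** In the setting of this section, fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and take $\lambda=e^{\sqrt L}$. There is a constant $C$ such that, if $L\ge C$, $n\ge L^6$, and $\|f\|\le1$, then
$$
\big(\mathbb E\operatorname{Err}(\hat f)^2\big)^{1/2}\le E_J(f)+L^Cn^{-1/2}+Ce^{-\sqrt L/2},\qquad J=\lfloor(1-\delta)L/\zeta\rfloor.
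$$

The scale $\sigma$ needs no tuning, because the polynomial tail of $S$ supplies enough features at all the relevant scales.

*Proof.* Put $a=d/2-1$. The Funk–Hecke formula [22] gives, for unit $\mathbf u\in U$,
$$
\mathbb E_{\mathbf u'}\big[f_j(\mathbf u')e^{-s|\mathbf u-\mathbf u'|^2/2}\big]=\kappa_j(s)f_j(\mathbf u),\qquad\kappa_j(s)=\Gamma(a+1)(2/s)^ae^{-s}I_{j+a}(s).
$$
For $q\ge0$, the modified Bessel functions satisfy $0<I_{q+1}(s)\le I_q(s)\le e^s$, together with [23]
$$
(s^{-q}I_q)'=s^{-q}I_{q+1},\qquad\int_0^\infty e^{-s\cosh\zeta}I_q(s)\,ds=\frac{e^{-q\zeta}}{\sinh\zeta}.\tag{9}
$$

*The coefficients.* Let $\chi=\mathbf 1\{1\le S\le L^2\}$ and $\Lambda_j=\mathbb E[\chi e^{-S\epsilon^2}\kappa_j(S)]$. For $q=J+a$, the parts of the integral in (9) below $1$ and above $L^2$ are at most $2/J!$ and $\epsilon^{-2}e^{-\epsilon^2L^2}$, respectively. Both are $o(e^{-\zeta J})$. The density of $S$ is at least $L^{-C}$ on $[1,L^2]$. Hence
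$$
\Lambda_j\ge\Lambda_J\ge L^{-C}e^{-\zeta J}\qquad(j\le J).
$$
Define
$$
b=\chi\,e^{-S\epsilon^2/2}\sum_{j\le J}\Lambda_j^{-1}\,\mathbb E_{\mathbf u'}\big[f_j(\mathbf u')e^{-i\boldsymbol\omega\cdot\mathbf u'}\big].
$$
Then $|b|\le\Lambda_J^{-1}\le e^L$, and orthogonality of the harmonics gives
$$
\mathbb E|b|^2=\sum_{j\le J}\|f_j\|^2/\Lambda_j\le L^Ce^{(1-\delta)L}.
$$
Where $\chi=1$ and $|\mathbf g|^2\le2n$, we have $|\boldsymbol\omega|^p\le(2nL^2)^{p/2}$. The event $|\mathbf g|^2>2n$ contributes at most $CL^pn^{p/2}e^{2L-cn}$ to $\mathbb E[|\boldsymbol\omega|^p|b|^2]$. Since $\mathbb E|\boldsymbol\omega|^{-p}\le Cn^{-p/2}$, we obtain
$$
V\le L^Ce^{(1-\delta)L}.\tag{10}
$$

*The approximation.* Split the noise as $\mathbf z=\mathbf z_U+\mathbf z_\perp$ along $U$ and $U^\perp$. Write $\mathbf u+\mathbf z_U=\varrho\hat{\mathbf u}$ with $\varrho>0$ and $|\hat{\mathbf u}|=1$. For unit $\mathbf u'\in U$,
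$$
|\mathbf x-\mathbf u'|^2=|\mathbf z_\perp|^2+(\varrho-1)^2+\varrho|\hat{\mathbf u}-\mathbf u'|^2.
$$
Consequently,
$$
g_b(\mathbf x)=\sum_{j\le J}f_j(\hat{\mathbf u})\,\frac{\mathbb E_S[\chi e^{-S\epsilon^2}\kappa_j(S)Q_j]}{\Lambda_j},\qquad Q_j=e^{-S(|\mathbf z_\perp|^2-\epsilon^2+(\varrho-1)^2)/2}\,\frac{\kappa_j(S\varrho)}{\kappa_j(S)}.
$$
Put $\Delta=\big||\mathbf z_\perp|^2-\epsilon^2\big|+|\mathbf z_U|$. Then $|\varrho-1|\le\Delta$, $|\hat{\mathbf u}-\mathbf u|\le2\Delta$, and $\mathbb E\Delta^2\le C/n$.

By (9), $-1\le(\log\kappa_j)'(s)\le j/s$. If $\Delta\le L^{-2}$ and $\chi=1$, it follows that $|Q_j-1|\le CL^2\Delta$. The fraction multiplying $f_j(\hat{\mathbf u})$ is a weighted average of $Q_j$. The derivative bounds for harmonics therefore give
$$
|g_b(\mathbf x)-f_{\le J}(\mathbf u)|\le L^C\Delta\qquad\text{when }\Delta\le L^{-2}.
$$
The complementary event has probability at most $Ce^{-cn/L^4}$, and there the difference is at most $2e^L$. Since $n/L^4\ge\max\{L^2,n^{1/3}\}$, its contribution to the squared error is at most $1/n$ for large $L$. Thus
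$$
\operatorname{Err}(g_b)\le E_J(f)+L^Cn^{-1/2}.
$$
Lemma 4.1 and (10) complete the proof. ∎

**Corollary 4.3 (Exact Sobolev Error).** Fix $d\ge2$, $r>0$, and $\epsilon\in(0,1]$, and let $\pi$ be as above. If $L\to\infty$ and $\log n/\log L\to\infty$, then
$$
\inf\ \sup_{f\in\mathcal B^r}\big(\mathbb E\operatorname{Err}(\hat f)^2\big)^{1/2}=(1+o(1))\left(\frac{\operatorname{arcosh}(1+\epsilon^2)}{\log\min\{m,N\}}\right)^r.
$$
The infimum is over all isotropic methods, with $\alpha\ge0$ allowed to depend on the data. The method of Theorem 4.2 attains the right side for any fixed $\nu,\sigma\in(0,\infty)$ and $p\ge0$.

*Proof.* The supremum of $E_J(f)$ over $\mathcal B^r$ is $(1+o(1))J^{-r}$, and a harmonic of degree $J+1$ attains it. Apply Theorem 3.1 to this harmonic. Since $\mathbb E|\mathbf y|^2\le2m$, every isotropic method satisfies
$$
\mathbb E\operatorname{Err}(\hat f)\ge(1-e^{-\delta L/5})E_J(f)-3e^{-\delta L/10}=(1+o(1))\Big(\frac\zeta{(1+\delta)L}\Big)^r.
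$$
The remainders in Theorem 4.2 are $o(L^{-r})$, so it gives the corresponding upper bound with $1-\delta$. Let $\delta\downarrow0$. ∎

### 4.2 Finite Element Projection of the Input

**Theorem 4.4 (Algebraic Rate after Projection).** In the setting of this section, fix $r>0$ and an integer $D>p$. Suppose that $\mathbf P\in\mathbb R^{D\times n}$ has orthonormal rows and $|\mathbf P\mathbf u|\ge|\mathbf u|/2$ for all $\mathbf u\in U$. With $\lambda=e^{L/2}$, the projected method satisfies
$$
\sup_{f\in\mathcal B^r}\mathbb E\operatorname{Err}(\hat f)^2\le C\min\{m,N,n\}^{-c},
$$
where $C,c>0$ depend only on $d,D,r,\nu,\sigma,p$.

The hypothesis holds whenever the coarse space approximates each element of $U$ with relative error at most $1/2$. The method does not need to know $U$.

*Proof.* Choose a linear map $\mathbf T:\mathbb R^D\to U$ of norm at most $2$ with $\mathbf T\mathbf P\mathbf u=\mathbf u$ on $U$. Take a smooth cutoff $\chi_0$ that equals one where $|\mathbf T\mathbf w|\ge1$ and $|\mathbf w|\le1$, and vanishes unless $|\mathbf T\mathbf w|\ge1/2$ and $|\mathbf w|\le2$. Its derivatives can be bounded independently of $\mathbf T$. For $J\ge1$, define
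$$
h(\mathbf w)=\chi_0(\mathbf w)\,f_{\le J}(\mathbf T\mathbf w/|\mathbf T\mathbf w|).
$$
Then $h(\mathbf P\mathbf u)=f_{\le J}(\mathbf u)$ on the unit sphere of $U$, and the derivatives of $h$ of order $k$ are bounded by $C_kJ^{k+d}$. Since $\mathbb E|\mathbf P\mathbf z|^2\le D/n$,
$$
\|h(\mathbf P\mathbf x)-f(\mathbf u)\|\le J^{-r}+CJ^{d+1}n^{-1/2}.
$$

The Student's $t$ density on $\mathbb R^D$ satisfies $\rho(\boldsymbol\omega)\ge c(1+|\boldsymbol\omega|)^{-\nu-D}$. Take $b=\hat h/\rho$, where $h(\mathbf w)=\int\hat h(\boldsymbol\omega)e^{i\boldsymbol\omega\cdot\mathbf w}d\boldsymbol\omega$. Then $g_b=h$. As $D>p$, the moment $\mathbb E|\boldsymbol\omega|^{-p}$ is finite, and
$$
V\le C\|h\|_{H^{(\nu+D+p)/2}(\mathbb R^D)}^2\le CJ^C.
$$
Lemma 4.1 gives
$$
\mathbb E\operatorname{Err}(\hat f)^2\le2J^{-2r}+CJ^C\big(n^{-1}+e^{-L/2}\big).
$$
Take $J$ to be a sufficiently small fixed power of $\min\{m,N,n\}$, rounded up. ∎

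**Remark 2.** If $\epsilon=0$ and $p=0$, the unprojected method sees only the components of its weights in $U$, which again have a Student's $t$ distribution. The same proof, with $D=d$, then gives a rate algebraic in $\min\{m,N\}$. The logarithmic rate is therefore caused by the input noise.

### 4.3 Discussion of Results

Suppose that $n$ and $N$ grow like positive powers of $m$. In this example, the worst-case error of every isotropic method is at least of order $(\log m)^{-r}$, while that of the projected method is algebraic in $m$. The effective dimension of the noisy inputs is at most $d(1+\epsilon^2)$, so the example lies outside the regimes of [9–14].

Good conditioning does not remove the barrier. When $n/\log m\to\infty$, the noise alone separates all training inputs by at least $\epsilon$ with high probability. For fixed $\nu$ and tolerance, the conditioning theorem of [1] then applies with $\sigma$ a large multiple of $\epsilon^{-1}\log m$ and $N$ a large multiple of $m\log m$. Theorem 3.1 applies to the same matrix.

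These results are asymptotic, and they do not contradict the experiments in [1]. At 5% noise, $1/\zeta\approx14$, so $L/\zeta\approx98$ when $\min\{m,N\}=1000$. Our hypotheses also exclude unbounded input distributions and noise-free test inputs.

## 5. Conclusion

For bounded inputs sampled on a fine mesh with Gaussian noise of fixed level $\epsilon$, isotropic random Fourier features are limited by polynomial approximation of degree $(1+o(1))\log\min\{m,N\}/\operatorname{arcosh}(1+\epsilon^2)$. On spheres of inputs, under the mesh condition of Corollary 4.3, Student's $t$ features attain this limit. No other rotation-invariant distribution or radial penalty improves even the leading constant of their worst-case Sobolev error. A finite element projection of the input changes the rate from logarithmic to algebraic. It remains to describe the transition when $\epsilon$ decreases with $m$, and to choose the coarse space optimally for inputs that do not lie in a fixed finite-dimensional space.

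## Appendix A: Small-Ball Estimate

We first record three facts about spheres. Let $\boldsymbol\xi$ be uniform on $\mathbb S^{k-1}$, and put $\Omega_k(t)=\mathbb E\cos(t\xi_1)$.

**(F5)** For a homogeneous harmonic polynomial $H$ of degree $\ell$, the Funk–Hecke formula [22] gives
$$
\mathbb E\big[H(\boldsymbol\xi)e^{i\boldsymbol\xi\cdot\mathbf w}\big]=\frac{i^\ell H(\mathbf w)}Q\,\Omega_{k+2\ell}(|\mathbf w|),\qquad Q=k(k+2)\cdots(k+2\ell-2).
$$
Comparing terms of degree $\ell$ gives $\mathbb E[H(\boldsymbol\xi)(\boldsymbol\xi\cdot\mathbf w)^\ell]=\ell!\,H(\mathbf w)/Q$. This polynomial identity also holds for complex $\mathbf w$.

**(F6)** For $k>2$, we have $\Omega_k(t)=\prod_i(1-t^2/t_i^2)$. Here the $t_i>k/2-1$ are the positive zeros of the Bessel function of order $k/2-1$, and $\sum_it_i^{-2}=1/(2k)$ [23, Chapter XV]. Hence $\Omega_k(t)\ge e^{-t^2/k}$ whenever $t^2\le(k/2-1)^2/2$.

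**(F7)** A polynomial $P$ of degree at most $j$ satisfies $\|P\|_{L^4}\le3^{j/2}\|P\|_{L^2}$ for the uniform probability measure on a sphere [20].

*Proof of Lemma 3.4.*

*Step 1: the noise distinguishes the inputs.* For $\boldsymbol\theta\in\mathbb S^{n-1}$, let a prime denote projection onto $\boldsymbol\theta^\perp$. Call $\boldsymbol\theta$ *good* if $|\mathbf x_j'|\le3$ for all $j$ and there are unit vectors $\mathbf q_j$ in the complexification of $\boldsymbol\theta^\perp$ such that, for $j\ne l$,
$$
\mathbf q_j\cdot\mathbf q_j=0,\qquad|\mathbf q_j\cdot\mathbf x_j'|\ge\epsilon/2,\qquad|\mathbf q_j\cdot\mathbf x_l'|\le\tau,\qquad|\mathbf q_j\cdot\bar{\mathbf q}_l|\le\tau.\tag{11}
$$

Fix $\boldsymbol\theta$. Let $\mathbf e_j=\mathbf z_j'/|\mathbf z_j'|$. Independently for each $j$, choose a uniform unit vector $\tilde{\mathbf e}_j$ orthogonal to $\boldsymbol\theta$ and $\mathbf e_j$, and set $\mathbf q_j=(\mathbf e_j+i\tilde{\mathbf e}_j)/\sqrt2$. Then $\mathbf q_j\cdot\mathbf q_j=0$ and
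$$
\mathbf q_j\cdot\mathbf x_j'=|\mathbf z_j'|/\sqrt2+\mathbf q_j\cdot\mathbf u_j'.
$$
Each $|\mathbf z_j'|$ lies in $[0.9\epsilon,2\epsilon]$ except with probability $2e^{-cn}$. Both $\mathbf e_j$ and $\tilde{\mathbf e}_j$ are uniform on the unit sphere of $\boldsymbol\theta^\perp$. They are independent of $\mathbf u_j'$, and of $\mathbf x_l'$ and $\mathbf q_l$ for $l\ne j$.

By (F1) and a union bound, $\boldsymbol\theta$ is good except with probability $Cm^2e^{-c\tau^2n}$, which is negligible. By Fubini's theorem and Markov's inequality, outside a negligible event of training inputs, at least half of all directions are good. Fix such inputs. This condition involves neither $s$ nor $\mathbf v$.

*Step 2: reduction to a small radius.* Put $\ell'=\lceil\sqrt{\ell L}\rceil$, so that $\ell=o(\ell')$ and $\ell'=o(L)$. Let $t=\min\{s,\ell e^{-2L/\ell'}\}$. Then
$$
\mu(s)^\ell\lesssim(t/\ell)^\ell,\qquad(t/\ell)^{\ell'-\ell}\lesssim e^{-2L}.\tag{12}
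$$
A uniform vector of length $\sqrt{ns}$ can be generated as
$$
\boldsymbol\omega=\sqrt{n(s-t)}\,\boldsymbol\theta+\sqrt{nt}\,\boldsymbol\xi,
$$
where $\boldsymbol\theta$ is uniform on $\mathbb S^{n-1}$ and $\boldsymbol\xi$ is uniform on the unit sphere of $\boldsymbol\theta^\perp$. Condition on a good $\boldsymbol\theta$, and absorb the phases it produces into $\mathbf v$. It remains to study
$$
h(\boldsymbol\xi)=\sum_lv_le^{i\sqrt{nt}\,\boldsymbol\xi\cdot\mathbf x_l'},\qquad|\mathbf v|=1.
$$

*Step 3: the second moment.* The polynomials $H_j(\boldsymbol\xi)=(\mathbf q_j\cdot\boldsymbol\xi)^\ell$ are harmonic because $\mathbf q_j\cdot\mathbf q_j=0$. Apply (F5) with $k=n-1$. Since $\mathbb E[H_j\bar H_l]=\ell!\,(\mathbf q_j\cdot\bar{\mathbf q}_l)^\ell/Q$ and $m\tau^\ell$ is negligible, their Gram matrix has norm at most $2\ell!/Q$. Therefore
$$
\sum_j|\mathbb E[hH_j]|^2\le\frac{2\ell!}Q\|h\|_{L^2}^2.
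$$
The same fact gives
$$
\mathbb E[hH_j]=\frac{i^\ell(nt)^{\ell/2}}Q\sum_l(\mathbf q_j\cdot\mathbf x_l')^\ell\,\Omega_{n-1+2\ell}\big(\sqrt{nt}\,|\mathbf x_l'|\big)\,v_l.
$$
As $nt|\mathbf x_l'|^2\le9n\ell=o(n^2)$, each factor $\Omega$ is at least $e^{-9\ell}$ by (F6). By (11), the matrix with entries $(\mathbf q_j\cdot\mathbf x_l')^\ell$ has least singular value at least $(\epsilon/2)^\ell-m\tau^\ell\ge\frac12(\epsilon/2)^\ell$. Using $Q\le(2n)^\ell$ and $\ell!\le\ell^\ell$, we conclude that
$$
\|h\|_{L^2}^2\ge C^{-\ell}(t/\ell)^\ell.\tag{13}
$$

*Step 4: the fourth moment.* Write $h=h_0+h_1$, where $h_0$ is the Taylor polynomial in $\boldsymbol\xi$ of degree $\ell'-1$. Then
$$
|h_1(\boldsymbol\xi)|\le\frac1{\ell'!}\sum_l|v_l|\,\big|\sqrt{nt}\,\boldsymbol\xi\cdot\mathbf x_l'\big|^{\ell'}.
$$
By (F1), (12), and (13),
$$
\|h_1\|_{L^4}^2\le m(Ct/\ell')^{\ell'}\le mC^{\ell'}(t/\ell)^{\ell'}\lesssim e^{-L}\|h\|_{L^2}^2.
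$$
Applying (F7) to $h_0$ now gives $\|h\|_{L^4}\le C^{\ell'}\|h\|_{L^2}$. The Paley–Zygmund inequality yields
$$
\mathbb P_{\boldsymbol\xi}\big(|h|^2\ge\tfrac12\|h\|_{L^2}^2\big)\ge\tfrac14C^{-4\ell'}=e^{-o(L)}.
$$
By (12) and (13), the threshold is at least $e^{-o(L)}\mu(s)^\ell$. Good directions have probability at least $1/2$, and all estimates are uniform in $s$ and $\mathbf v$. This proves the lemma. ∎
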